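# SHARP GLOBAL–LOCAL TRADEOFFS FOR HIERARCHICAL FUNCTIONAL DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical diffusion model generates a random function by drawing a global state and then running a local denoiser. Existing theory assumes that a small state which makes the data local is available. We prove that such a state exists whenever the data can be denoised locally on average, and we determine its minimax size. Suppose that restricting the denoiser to patches of volume $V$ increases the time-integrated loss by $O(\phi(V))$ per unit volume. At fixed Wasserstein accuracy, a sampler of range $r$ then needs a state of order $\phi(1/\phi(r^d))$ bits per unit volume in the worst case, and patchwise diffusion attains this order. A localization error $r^{-\alpha}$ therefore costs $r^{-\alpha^2/d}$ bits, and an area law costs $r^{-1/d}$. No Gaussianity, Markov property, covariance decay or screening condition is required, and no discretization enters the bounds. We also show that the encoder must in general be nonlinear. Linear encoders suffice for Gaussian fields, but on other fields with polynomial localization error they need $1/\mathrm{polylog}(r)$ coordinates per unit volume.

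## 1 INTRODUCTION

Diffusion models for spatial data must represent a denoiser whose input is an entire noisy function. Local denoisers are attractive because their input does not grow with the domain (Gottwald et al., 2025; Hu et al., 2025). A sampler of bounded range, however, cannot coordinate distant regions. Anonymous (2026) therefore proposed to generate a global state first and to run a local functional diffusion conditionally on it. That work raises a basic question: can the nonlocal dependence of a random field be placed in a state of moderate size, and how large must this state be?

The available answer is conditional. Anonymous (2026) fixes a linear encoder, and obtains localization rates by assuming that the residual is conditionally Gaussian, has decaying covariance and satisfies a screening condition. These assumptions say that the state has already succeeded. They do not tell us which distributions admit such a state, how its size trades against the range of the sampler, or whether a linear encoder can find it.

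We answer these questions in terms of one quantity that involves no global state. The *localization profile* $\tau(\ell)$ is the excess denoising loss, per unit volume, of the Bayes denoiser restricted to patches of side $\ell$. It equals the information shared between the noisy patches, so one might expect a state of about $\tau(r)$ bits per unit volume to suffice at range $r$. This is false. Two distant regions can share a single bit, yet become conditionally independent only when the state describes much of their content. The correct rate composes the profile with itself: it is $\tau(k)$, at the smaller scale $k$ defined by $k^d\tau(r)\approx1$.

**Our contributions.** We prove a generation bound for every field with a fourth moment (Theorem 2). We match it, up to constants at fixed accuracy, by a lower bound against all global states and all decoders of range $r$ (Theorem 4). We then show that linear encoders, which include the basis and anchor encoders of Anonymous (2026), can require a range that is exponential in a power of the inverse state size per unit volume, where nonlinear encoders need only a polynomial range (Theorem 6).

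## 2 BACKGROUND

**Setup and Notation.** Let $\chi=[0,\ell_*)^d$, where $\ell_*$ is a power of two, and let $n=|\chi|$. A *scale* is a number $\ell\in\{1,2,4,\dots,\ell_*\}$, and $\mathcal B_\ell$ is the partition of $\chi$ into dyadic cubes of side $\ell$. We write $f_B$ for the restriction of $f$ to $B$, $\|\cdot\|$ for the $L^2$ norm, and $\mu_X$, $\mu_{X|A}$ for laws and conditional laws. Errors are measured per unit volume,
$$\mathcal W_2^2(\mu,\nu)=\inf\big\{n^{-1}\mathbb E\|F-F'\|^2:\ F\sim\mu,\ F'\sim\nu\big\}.$$
Conditional optimal couplings are always chosen measurably. The data $F$ is a random element of $L^2(\chi)$, and the following normalization holds throughout.

**Assumption 1.** $\mathbb E\int_\chi F(q)^4\,dq\le n$.

**Forward Process.** We parameterize time by the signal-to-noise ratio and set $Y_t=tF+W_t$ for $0\le t\le T$. Here $W$ is an independent cylindrical Wiener process on $L^2(\chi)$, that is, a sequence of independent Brownian motions in an orthonormal basis. Generation runs from $t=0$ to $t=T$.

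**Information.** Logarithms are natural. The total correlation of a finite family is $\mathrm{TC}(X_1,\dots,X_m)=\mathrm{KL}(\mu_X\,\|\otimes_i\mu_{X_i})$. It does not increase when independent channels are applied to the coordinates. On a finite product space, $\bar d$ denotes the transport distance whose cost is the fraction of differing coordinates.

**Related Work.** Gottwald et al. (2025) prove locality of the score for strongly log-concave graphical models, and Hu et al. (2025) derive local samplers from a finite Markov length along the forward process. Liu et al. (2026) study a label that explains nonlocal dependence, taking this property as a hypothesis. Huang et al. (2026) relate finite-window masked diffusion to point-to-set correlations, in normalized relative entropy and without a global state. Najafgholizadeh & Afsharchi (2026) show that local generators need shared randomness to satisfy certain hard constraints. Chen et al. (2025) and Biroli et al. (2026) bound the size of a state from below by mutual information across a cut. Theorem 4 shows that the state needed for local generation can exceed the information shared between patches by a power of the range.

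The closest mathematical work is the proof of the weak Pinsker property by Austin (2018). Our Lemma 1 is a version of his Theorem B with explicit constants. Its use of dual total correlation and coordinate deletion, and the idea of treating blocks as letters, are due to him. Corollary 3 is a finite-volume relative of his theorem. The new results are the sharp tradeoff, its expression through the denoising loss, and the obstruction for linear encoders. The lower bound in Theorem 4 uses the known gap between mutual information and common information (Wyner, 1975; Harsha et al., 2010), through the inner product function (Chor & Goldreich, 1988). Theorem 6 uses packed secret sharing (Shamir, 1979; Franklin & Yung, 1992), coset coding (Ozarow & Wyner, 1984) and moment matching (see Wu & Yang, 2020). Its averaging over thresholds is modeled on the conservation law of polar codes (Arıkan, 2009).

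## 3 HIERARCHICAL PATCH DIFFUSION

### 3.1 FROM LOCAL DENOISING TO LOCAL GENERATION

Define the localization profile and the stopping error by
$$\tau(\ell)=\frac1{2n}\int_0^T\sum_{B\in\mathcal B_\ell}\mathbb E\big\|\mathbb E[F_B\mid Y_t]-\mathbb E[F_B\mid Y_{t,B}]\big\|^2dt,\qquad \epsilon_{\rm stop}^2=\frac1n\sum_{c\in\mathcal B_1}\mathbb E\big\|F_c-\mathbb E[F_c\mid Y_{T,c}]\big\|^2 .$$
The first is the time-integrated localization error of Anonymous (2026), with no global state and with the patch containing a query as its neighborhood. The second depends only on fine-scale regularity. For example, if $\mathbb E\|\nabla F\|^2\lesssim n$, local averaging and the Poincaré inequality give $\epsilon_{\rm stop}^2\lesssim T^{-2/(d+2)}$ for $T\ge1$.

A small profile does not by itself permit local generation. If $F$ is the constant $+1$ or $-1$ with equal probability, then $\tau(\ell)\le\ell^{-d}$, but independently generated patches stay at constant distance from the data on large domains. In this example one global bit repairs the sampler. Our aim is to find the cost of the repair in general.

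### 3.2 HIERARCHICAL DIFFUSION FRAMEWORK

A *hierarchical model of range $r$* is a pair $(A,\hat F)$ such that, given $A$, the restrictions of $\hat F$ to any two cubes at $\ell^\infty$ distance at least $r$ are independent. It has an *$L$-bit state* if $A$ takes at most $2^L$ values. The range refers to the whole sampler: $K$ steps of a denoiser of radius $\rho$, driven by white noise, have range $2K\rho$.

An *encoder* is a channel from $F$ to $A$. When the model draws its state from the encoded law, its *conditional error* is
$$\mathcal E=\big[\mathbb E\,\mathcal W_2^2(\mu_{F|A},\mu_{\hat F|A})\big]^{1/2}\ \ge\ \mathcal W_2(\mu_F,\mu_{\hat F}).$$
This is the error criterion in Theorem 2 of Anonymous (2026). Our upper bounds use the following *patch model*, which has range $r$.

**Encoding.** Each patch $B\in\mathcal B_r$ is mapped to a token $A_B$, using $F_B$ and independent randomness. The global state is $A=(A_B)_B$.

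**Denoising.** Let $Y'$ be a forward process of $F$ with fresh noise. The denoiser $D_B(t,A_B,Y'_{t,B})=\mathbb E[F_B\mid A_B,Y'_{t,B}]$ minimizes the usual squared loss on the data.

**Generation.** Draw $A\sim\mu_A$. Independently on each patch, run
$$d\hat Y_{t,B}=D_B(t,A_B,\hat Y_{t,B})\,dt+d\hat W_{t,B},\qquad \hat Y_{0,B}=0,$$
and return $\hat F_B=D_B(T,A_B,\hat Y_{T,B})$. We take the exact reverse process, whose law given $A_B$ is that of $(Y'_{t,B})_t$. It solves this equation by the innovations representation (see Montanari, 2023).

## 4 THEORETICAL ANALYSIS

### 4.1 LOCALIZATION ERROR AS INFORMATION

**Proposition 1.** *For every scale $\ell$,*
$$n\tau(\ell)=\sum_{B\in\mathcal B_\ell}I(F_B;Y_{T,B})-I(F;Y_T)=\mathrm{TC}\big((Y_{T,B})_{B\in\mathcal B_\ell}\big)\le\sum_{B\in\mathcal B_\ell}I(F_B;F_{\chi\setminus B}).$$

In particular, an *area law* $I(F_B;F_{\chi\setminus B})\le\kappa\ell^{d-1}$ gives $\tau(\ell)\le\kappa/\ell$. Lattice Markov fields with a finite alphabet satisfy an area law at every temperature.

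### 4.2 GENERATION BOUND

**Theorem 2 (Existence of a Global State).** *Let $0<\delta\le1/2$, and let $k\le r$ be scales with*
$$k^d\tau(r)\le\delta^2,\qquad (k/r)^d\le\delta^3 .$$
*There is a patch model of range $r$ with an $L$-bit state such that*
$$\frac Ln\le\frac{3\tau(k)}{\delta^2}+\frac4{\delta r^d},\qquad \mathcal E\le4\delta^{1/4}+3\epsilon_{\rm stop}.$$

The two scales play different roles. We divide each patch into cells of side $k$. At the price of the dependence between cells, which is $\tau(k)$, a token makes the patch concentrate as if its cells were independent. Concentration then converts the dependence between patches, which is $k^d\tau(r)$ per cell, into a transport error.

**Corollary 3 (Stationary Fields).** *Let $F$ be a measurable stationary field on $\mathbb R^d$ with $\mathbb EF(0)^4\le1$. For all $\varepsilon,\rho>0$ there are $T$ and $r$ such that, on every domain with $\ell_*\ge r$, some patch model of range $r$ has $L\le\rho n$ and $\mathcal E\le\varepsilon$.*

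### 4.3 THE SHARP TRADEOFF

An *envelope* is a nonincreasing function $\phi:[1,\infty)\to(0,1]$ such that $\phi(1)=1$ and $V\phi(V)$ is nondecreasing. Fix an envelope, an accuracy $0<\varepsilon\le1/16$, a time $T\ge36/\varepsilon^2$ and a constant $\kappa\ge2^{4d+8}$. Let $\mathcal M$ be the class of laws that satisfy Assumption 1 and
$$\epsilon_{\rm stop}\le\varepsilon/6,\qquad\tau(\ell)\le\kappa\,\phi(\ell^d)\quad\text{for all scales }\ell .$$
Let $L^*(r)$ be the least $L$ such that every law in $\mathcal M$ is within $\mathcal W_2$ distance $\varepsilon$ of the output of a hierarchical model with range $r$ and an $L$-bit state.

**Theorem 4 (Minimax Size of the Global State).** *Put $\delta=(\varepsilon/8)^4$. For every scale $r$ with $\kappa\phi(r^d)\le\delta^3$ and $2^{12}r\le\ell_*$,*
$$\frac1{160\cdot2^d}\;\phi\Big(\frac1{\phi(r^d)}\Big)\ \le\ \frac{L^*(r)}n\ \le\ \frac{2^{d+2}\kappa^2}{\delta^5}\;\phi\Big(\frac1{\phi(r^d)}\Big).$$
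*The upper bound is attained by a patch model with $\mathcal E\le\varepsilon$. The lower bound is attained on a smooth bounded field with $I(F_B;F_{\chi\setminus B})\le\kappa|B|\phi(|B|)$ for every dyadic cube $B$. It also holds for continuous states, with $L$ replaced by $I(A;\hat F)/\log2$.*

For $\phi(V)=V^{-\alpha/d}$ with $0<\alpha\le d$, the theorem gives
$$L^*(r)\asymp n\,r^{-\alpha^2/d}.$$
Under an area law the rate is $n\,r^{-1/d}$. A finite-alphabet Markov field needs only $O(n/r)$ bits, since the state can store the patch boundaries. For $d\ge2$, the area law is thus polynomially weaker than the Markov property for local generation.

### 4.4 LINEAR ENCODERS

An encoder is *linear of dimension $L$* if $A$ is obtained from $S_LF$ through an arbitrary channel, for some bounded linear map $S_L$ into $\mathbb R^L$. The noiseless choice $A=S_LF$ is allowed. For Gaussian data, linear encoders avoid the composition in Theorem 4.

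**Proposition 5.** *If $F$ is Gaussian, then for every $\delta>0$ and every scale $r$ there is a patch model whose encoder is linear of dimension $L\le2n\tau(r)/\delta^2$, with $\mathcal E\le\delta+3\epsilon_{\rm stop}$.*

Without Gaussianity, no polynomial rate is possible.

**Theorem 6 (Failure of Linear Encoders).** *Let $0<\alpha<d$. There is $C=C(d,\alpha)$ such that, for all sufficiently large $r$ and all $\ell_*\ge r(\log r)^C$, some smooth field satisfies Assumption 1, $\epsilon_{\rm stop}^2\le1/T$ and $\tau(\ell)\le\ell^{-\alpha}$ at all scales, and has the following property. For every linear encoder of dimension*
$$L\le n/(\log r)^C,$$
*every hierarchical model of range $r$ using that encoder has $\mathcal E\ge1/10$.*

This field lies in a finite dimensional space of smooth functions, and the proof applies to any linear map on that space, including point evaluations. For the same field, Theorem 4 provides a nonlinear encoder with $O(nr^{-\alpha^2/d})$ bits and any fixed accuracy.

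## 5 CONCLUSION

Local denoising implies local generation once a small global state is added, and the minimax size of this state is the localization envelope composed with itself. Linear encoders suffice for Gaussian fields but can fail at every polynomial rate beyond them.

These results concern representation with exact denoisers and an exact global stage. We do not give an efficient algorithm for learning the encoder, and the upper bound uses patches rather than sliding windows. The rate is sharp in $r$ and $n$, while its optimal dependence on $\varepsilon$ remains open.

## A AUXILIARY STATEMENTS

### A.1 A TOKEN THAT CREATES CONCENTRATION

**Lemma 1** (after Austin, 2018, Theorem B). *Let $0<\delta\le1/2$, let $m\ge\delta^{-3}$, and let $X=(X_1,\dots,X_m)$ take finitely many values. There is a channel from $X$ to a token $J$ of at most $3\,\mathrm{TC}(X)/\delta^2+4/\delta$ bits, and there are numbers $e_j\ge0$ with $\mathbb Ee_J\le5\delta$, such that*
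$$\bar d(\rho,\mu_{X|J=j})\le\sqrt{\mathrm{KL}(\rho\,\|\,\mu_{X|J=j})/m}+e_j\tag{1}$$
*for every law $\rho$ and every $j$ of positive probability.*

*Proof.* For a law $\nu$ on a finite product, let $\nu_{-i}$ be the marginal that omits coordinate $i$. The dual total correlation
$$\mathrm{DTC}(\nu)=H(\nu)-\sum_i\big(H(\nu)-H(\nu_{-i})\big)$$
is nonnegative by the chain rule.

*Step 1: deleting coordinates.* Let $H_j$ be the average entropy of a set of $j$ coordinates of $X$, and let $h_j=H_j-H_{j-1}$. The sequence $h_j$ is nonincreasing because conditioning reduces entropy. Put $s=\lceil(1-\delta)m\rceil$. Then
$$\mathrm{TC}(X)=\sum_j(h_1-h_j)\ge(m-s+1)(h_1-h_s)\ge\delta m(h_1-h_s).$$
The average dual total correlation of $s$ coordinates is $H_s-sh_s\le m(h_1-h_s)$. Hence some set $S$ of $s$ coordinates has a law $\mu=\mu_{X_S}$ with $\mathrm{DTC}(\mu)\le\mathrm{TC}(X)/\delta$.

*Step 2: an optimal mixture.* Let $\Phi=2\,\mathrm{DTC}-H$. The graph of $\Phi$ over the probability simplex is compact, and so is its convex hull. There is therefore a finite mixture $\mu=\sum_ap_a\nu_a$, with $p_a>0$, that minimizes $\sum_ap_a\Phi(\nu_a)$. Comparing with the trivial mixture and using $\mathrm{DTC}\ge0$ gives
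$$I:=\sum_ap_a\mathrm{KL}(\nu_a\|\mu)=H(\mu)-\sum_ap_aH(\nu_a)\le2\,\mathrm{DTC}(\mu)\le2\,\mathrm{TC}(X)/\delta .$$

Fix a component $\nu$ and a law $\rho\ll\nu$. For small $\eta>0$, write $\nu=\eta\rho+(1-\eta)\rho'$ with $\rho'$ a law. Then
$$H(\nu)-\eta H(\rho)-(1-\eta)H(\rho')=\eta\,\mathrm{KL}(\rho\|\nu)+O(\eta^2),$$
and the same holds for each marginal. By minimality, $\Phi(\nu)\le\eta\Phi(\rho)+(1-\eta)\Phi(\rho')$. Dividing by $\eta$ and letting $\eta\to0$ yields
$$\mathrm{KL}(\rho\|\nu)\le2\sum_{i\in S}\big[\mathrm{KL}(\rho\|\nu)-\mathrm{KL}(\rho_{-i}\|\nu_{-i})\big].\tag{2}$$

Let $f$ have mean zero under $\nu$ and change by at most $1/s$ when one coordinate changes. Put $\Lambda(\lambda)=\log\mathbb E_\nu e^{\lambda f}$, and apply (2) to $\rho\propto e^{\lambda f}\nu$. Each bracket is an average divergence between one-coordinate conditional laws. These laws differ by an exponential tilt of oscillation at most $\lambda/s$, so the bracket is at most $\lambda^2/(8s^2)$. Thus $\lambda\Lambda'-\Lambda\le\lambda^2/(4s)$, and integrating $(\Lambda/\lambda)'$ gives $\Lambda(\lambda)\le\lambda^2/(4s)$.

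For any $\rho$, the entropy inequality now gives $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\nu)/\lambda+\lambda/(4s)$. Optimizing $\lambda$ and using Kantorovich duality,
$$\bar d(\rho,\nu_a)\le\sqrt{\mathrm{KL}(\rho\|\nu_a)/s}\qquad\text{for all }a,\rho.\tag{3}$$

*Step 3: a short codebook.* Set
$$\theta=(I+1)/\delta,\qquad M=\lceil e^\theta/\delta\rceil,\qquad f_a=\nu_a/\mu,\qquad g_a=e^{-\theta}f_a\mathbf 1\{f_a\le e^\theta\}.$$
Draw $a_1,\dots,a_M$ independently from $p$. Given $X_S=x$, accept each index $j$ independently with probability $g_{a_j}(x)$. Let $J$ be the first accepted index, or $0$ if there is none.

Let $\beta(x)=\sum_ap_af_a(x)\mathbf 1\{f_a(x)>e^\theta\}\in[0,1]$. Under the joint law $p_a\nu_a(x)$, the positive part of $\log f_a(x)$ has mean at most $I+1/e$. Markov's inequality gives $\mathbb E_\mu\beta\le\delta$. Averaged over the codebook,
$$\mathbb P(J=0)\le\mathbb E_\mu e^{-(1-\beta)/\delta}\le\mathbb E_\mu\beta+e^{-1/\delta}\le2\delta,$$
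where the second inequality uses convexity in $\beta$. Fix a codebook that attains this bound. Since
$$\log(M+1)\le\theta+\log(2/\delta)\le2\,\mathrm{TC}(X)/\delta^2+2/\delta,$$
the token has the stated number of bits.

*Step 4: the conditional laws.* For $j\ge1$ with $\pi_j=\mathbb P(J=j)>0$, we have $\mathbb P(J=j,X_S=x)\le e^{-\theta}\nu_{a_j}(x)$. Hence $\mu_{X_S|J=j}\le e^{b_j}\nu_{a_j}$, where $b_j=\log(e^{-\theta}/\pi_j)\ge0$. Since $x\log(1/x)\le1/e$,
$$\sum_{j\ge1}\pi_jb_j\le Me^{-\theta}/e\le1/\delta .$$
For any law $\rho$ on all $m$ coordinates, domination and data processing give
$$\mathrm{KL}(\rho_S\|\nu_{a_j})\le\mathrm{KL}(\rho\|\mu_{X|J=j})+b_j,\qquad\mathrm{KL}(\mu_{X_S|J=j}\|\nu_{a_j})\le b_j .$$
Apply (3) to both laws, use the triangle inequality, and allow all of the at most $\delta m$ deleted coordinates to differ. This proves (1) with $e_j=\delta+2\sqrt{b_j/m}$. Taking $e_0=1$, we obtain $\mathbb Ee_J\le3\delta+2/\sqrt{\delta m}\le5\delta$. ∎

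### A.2 REDUCTION TO A PATCHWISE ESTIMATE

**Lemma 2.** *Let $G$ be a square-integrable random function such that $G_B$ is a function of $Y_{T,B}$ for each $B\in\mathcal B_r$. Draw each token $A_B$ from $G_B$ with independent randomness, and put $Q_A=\otimes_B\mu_{G_B|A_B}$. Then*
$$\mathbb E\,\mathrm{KL}(\mu_{G|A}\|Q_A)\le n\tau(r),\tag{4}$$
*and the resulting patch model satisfies*
$$\mathcal E\le\big[\mathbb E\,\mathcal W_2^2(\mu_{G|A},Q_A)\big]^{1/2}+2\big[n^{-1}\mathbb E\|F-G\|^2\big]^{1/2}+\epsilon_{\rm stop}.\tag{5}$$

*Proof.* By the chain rule, the left side of (4) equals $\mathrm{TC}((G_B,A_B)_B)-\mathrm{TC}((A_B)_B)$. Data processing and Proposition 1 bound this by $n\tau(r)$.

For (5), apply the triangle inequality along
$$\mu_{F|A},\qquad\mu_{G|A},\qquad Q_A,\qquad\otimes_B\mu_{F_B|A_B},\qquad\mu_{\hat F|A}.$$
For the first link, use the joint law of $(F,G)$ given $A$. For the third, use the product of the joint laws of $(F_B,G_B)$ given $A_B$. Both have mean squared cost $\mathbb E\|F-G\|^2$. For the fourth, couple $F_B$ with $\mathbb E[F_B\mid A_B,Y'_{T,B}]$ independently on each patch. This costs at most $n\epsilon_{\rm stop}^2$, since further conditioning reduces the mean squared error. ∎

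### A.3 RECURSIVE SECRET SHARING

Let $p$ and $m\ge p^2$ be powers of two, and let $\mathbb F$ be the field with $2m$ elements. Fix distinct points $x_1,\dots,x_m,y_1,\dots,y_p\in\mathbb F$, and thresholds $t_b=(b-1)m/p$ for $b\in[p]$. A *word* is an element of $\mathbb F^p$. In a complete $m$-ary tree, a node of height $j$ carries a *table* of words $(s_w)_{w\in[p]^j}$, so a leaf carries one word.

A node of height $j\ge1$ labels its children as follows. For each $w\in[p]^{j-1}$ and $b\in[p]$, it independently draws a uniform polynomial $f_{w,b}$ of degree less than $t_b+p$ whose values at $y_1,\dots,y_p$ form the word $s_{(w,b)}$. Word $w$ of child $i$ is $(f_{w,b}(x_i))_{b\in[p]}$.

**Lemma 3.** *Consider a tree of height $h$.*

*(i) For every set $S$ of leaves there is $E\subseteq[p]^h$, with $|E|/p^h\le|S|/m^h+h/p$, such that the joint law of the words in $S$ depends on the root table only through $(s_w)_{w\in E}$.*

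*(ii) For any two possible labelings of the tree, the fraction of differing root words is at most the fraction of differing leaves plus $h/p$.*

*Proof.* We use induction on $h$. The case $h=0$ is immediate.

(i) Let $E_i$ be the set obtained for child $i$, and let $k_w=\#\{i:w\in E_i\}$. Given the tables of the children, the law of the words in $S$ depends on $f_{w,b}$ only through $k_w$ of its values. When $k_w\le t_b$, these values are independent and uniform for every root table, by polynomial interpolation. We may therefore take $E=\{(w,b):t_b<k_w\}$. For each $w$, it contains at most $pk_w/m+1$ values of $b$. Hence the density of $E$ is at most the average density of the $E_i$ plus $1/p$.

(ii) Now let $k_w$ count the children whose word $w$ differs. If the root word $(w,b)$ differs, the two polynomials are distinct, so $k_w>m-t_b-p$. Equivalently, $(p-b+1)m/p<k_w+p$. At most $pk_w/m+p^2/m\le pk_w/m+1$ values of $b$ satisfy this inequality. Averaging over $w$ completes the induction. ∎

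### A.4 MOMENT MATCHING

**Lemma 4.** *Let $U,U'$ be random vectors of norm at most $1/2$ whose moments agree up to order $p$, and let $Z$ be an independent standard Gaussian vector. Then $\mathrm{TV}(\mu_{U+Z},\mu_{U'+Z})\le2^{-p}$.*

*Proof.* The density of $U+Z$ relative to $\mu_Z$ is $f_U(z)=\mathbb Ee^{\langle U,z\rangle-|U|^2/2}$. For independent $U,U'$ we have $\int f_Uf_{U'}\,d\mu_Z=\mathbb Ee^{\langle U,U'\rangle}$. Expanding the exponentials,
$$\int(f_U-f_{U'})^2d\mu_Z=\sum_{j>p}\frac{|\mathbb EU^{\otimes j}-\mathbb EU'^{\otimes j}|^2}{j!}\le\sum_{j>p}4^{1-j}\le4^{1-p}.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

## B PROOFS

### B.1 PROOF OF PROPOSITION 1

For a finite dimensional vector $X$ with finite second moment, Guo et al. (2005) give
$$I(X;TX+W_T)=\frac12\int_0^T\mathbb E\big|X-\mathbb E[X\mid tX+W_t]\big|^2dt.$$
Apply this to the first $j$ coordinates of $F$ in an orthonormal basis and let $j\to\infty$. The left side increases to $I(F;Y_T)$. The integrand converges by martingale convergence and is bounded by $\mathbb E\|F\|^2$. The formula therefore holds for $F$, and likewise for each $F_B$. Subtracting and using the orthogonality of conditional expectations gives the first identity.

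Given $F$, the variables $Y_{T,B}$ are independent, and the law of each depends only on $F_B$. Hence
$$\sum_BI(F_B;Y_{T,B})=\mathbb E\,\mathrm{KL}\big(\mu_{Y_T|F}\,\|\otimes_B\mu_{Y_{T,B}}\big)=I(F;Y_T)+\mathrm{TC}\big((Y_{T,B})_B\big).$$
Finally, data processing and the chain rule give $\mathrm{TC}((Y_{T,B})_B)\le\mathrm{TC}((F_B)_B)\le\sum_BI(F_B;F_{\chi\setminus B})$. ∎

### B.2 PROOF OF THEOREM 2

*Step 1: cells.* For each cell $c\in\mathcal B_k$, let $G_c$ be the conditional expectation of $F_c$ given a finite sub-$\sigma$-algebra of $\sigma(Y_{T,c})$. By martingale convergence, these can be chosen so that
$$[n^{-1}\mathbb E\|F-G\|^2]^{1/2}\le\epsilon_{\rm stop}+\delta^{1/4}/4 .$$
Each $G_c$ takes finitely many values, and $\mathbb E\int G^4\le n$ by Jensen's inequality.

*Step 2: tokens.* A patch $B\in\mathcal B_r$ contains $m=(r/k)^d\ge\delta^{-3}$ cells. Let $A_B$ be the token of Lemma 1 for $(G_c)_{c\subset B}$. Subadditivity of entropy, data processing and Proposition 1 give
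$$\sum_B\mathrm{TC}\big((G_c)_{c\subset B}\big)\le\mathrm{TC}\big((G_c)_{c\in\mathcal B_k}\big)\le n\tau(k).$$
Summing the token lengths over the $n/r^d$ patches proves the bound on $L$.

*Step 3: coupling.* We use the sequential coupling of Marton (1986). Order the patches, and let $\rho_B$ be the law of $G_B$ given $A$ and the earlier patches of $G$. Given $A$, successively draw $(G_B,\tilde G_B)$ from a $\bar d$-optimal coupling of $\rho_B$ and $\mu_{G_B|A_B}$. This couples $\mu_{G|A}$ with $Q_A$. By the chain rule and (4),
$$\sum_B\mathbb E\,\mathrm{KL}(\rho_B\|\mu_{G_B|A_B})\le n\tau(r).$$
By (1) and Jensen's inequality, the expected fraction of cells on which $G$ and $\tilde G$ differ is at most
$$\sqrt{r^d\tau(r)/m}+5\delta=\sqrt{k^d\tau(r)}+5\delta\le6\delta .$$

*Step 4: function space error.* Each $\tilde G_B$ has the same unconditional law as $G_B$, so $\mathbb E\int(G-\tilde G)^4\le16n$. The Cauchy–Schwarz inequality gives $\mathbb E\|G-\tilde G\|^2\le4n\sqrt{6\delta}$. By (5),
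$$\mathcal E\le2(6\delta)^{1/4}+\delta^{1/4}/2+3\epsilon_{\rm stop}\le4\delta^{1/4}+3\epsilon_{\rm stop}.\qquad∎$$

### B.3 PROOF OF COROLLARY 3

By stationarity, $\epsilon_{\rm stop}$ does not depend on the domain. Estimating $j$ coordinates on a unit cube by those of $Y_T/T$ costs $j/T$ plus the energy of the remaining coordinates. Hence $\epsilon_{\rm stop}\to0$ as $T\to\infty$. Fix $T$ and $\delta$ with $4\delta^{1/4}+3\epsilon_{\rm stop}\le\varepsilon$.

Let $i(\ell)=\ell^{-d}I(F_B;Y_{T,B})$ for a cube $B$ of side $\ell$. Proposition 1 gives $\tau(\ell)=i(\ell)-i(\ell_*)\ge0$ for every domain. Thus $i$ decreases along powers of two to a limit $i_\infty$, and $\tau(\ell)\le i(\ell)-i_\infty\to0$ uniformly in $\ell_*$. In Theorem 2, choose first $k$ and then $r$ sufficiently large. ∎

### B.4 PROOF OF THEOREM 4

Write $V=r^d$ and $v_0=1/\phi(V)\in[1,V]$. We use $\phi(w)\ge1/w$ and $\phi(bw)\ge\phi(w)/b$ for $b\ge1$.

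**Upper bound.** Let $k$ be the largest scale with $k^d\le\delta^3v_0/\kappa$. It exists by hypothesis and satisfies both conditions of Theorem 2. Since $\delta^3v_0/(2^d\kappa)<k^d\le v_0$,
$$\tau(k)\le\kappa\phi(k^d)\le2^d\kappa^2\delta^{-3}\phi(v_0).$$
Also $1/V\le\phi(v_0)$. Theorem 2 gives $L/n\le2^{d+2}\kappa^2\delta^{-5}\phi(v_0)$ and $\mathcal E\le\varepsilon$.

**Lower bound.** Fix a smooth function $\psi$, supported in the open unit cube, with $0\le\psi\le1$ and $\|\psi\|^2\ge1/2$. Write $\psi_z=\psi(\cdot-z)$ for $z\in\mathbb Z^d\cap\chi$.

*Step 1: construction.* Let $u$ and $v=k^d$ be the smallest powers of $2^d$ with $u\ge1/\phi(v_0)$ and $v\ge2^{d+8}v_0$. Then $u<2^d/\phi(v_0)\le2^dv_0$. Hence $N=v/u\ge256$ and $M=N/8\ge32$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ occupies at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. A greedy choice therefore gives codewords indexed by $\mathbb F_2^M$ with pairwise distance at least $N/4$.

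Let $R=2\max\{r,k\}$. Then $2R\le2^{12}r$ and $(2R)^d\le\kappa V$. In each cube of $\mathcal B_{2R}$, pair every cell $c\in\mathcal B_k$ in the first half along $e_1$ with $c+Re_1$. Paired cells are at distance $R-k\ge r$. Independently for each pair, draw keys $(X,X')$ uniformly from
$$\{(x,x')\in\mathbb F_2^M\times\mathbb F_2^M:\ x\cdot x'=0\}.$$
This set has at least $2^{2M-1}$ elements. Thus $I(X;X')\le\log2$, and each key takes any given value with probability at most $2^{1-M}$.

Split each cell into $N$ subcubes of volume $u$. Give every unit cube in the $i$th subcube the $i$th sign of the codeword of the cell's key. With these signs $\xi_z$, put $F=\sum_z\xi_z\psi_z$.

*Step 2: membership in $\mathcal M$.* We have $|F|\le1$. Projecting $Y_T/T$ on each $\psi_z$ shows that $\epsilon_{\rm stop}^2\le1/T$. For a dyadic cube $B$ of volume $w$, the information $I(F_B;F_{\chi\setminus B})$ is bounded as follows.

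- If $w\le u$, the cube carries one sign, which gives $\log2\le w\phi(w)$.
- If $u<w\le v$, it carries $w/u$ signs. This gives $w\phi(v_0)\le\kappa w\phi(w)$, because $w\le\kappa v_0$.
- If $v<w<(2R)^d$, its boundary separates at most $w/v$ independent pairs. This gives $w\phi(V)\le\kappa w\phi(w)$, because $w\le\kappa V$.
- If $w\ge(2R)^d$, the information is zero.

By Proposition 1, $\mu_F\in\mathcal M$.

*Step 3: decoding the model.* Let $(A,\hat F)$ have range $r$, and suppose $\mathcal W_2(\mu_F,\mu_{\hat F})\le1/16$. Couple $F$ optimally with $\hat F$, conditionally independently of $A$ given $\hat F$. In each cell, decode $\hat F_c$ to the key whose function is nearest.

Distinct keys give functions at squared distance at least $v/2$, so a decoding error forces $\|\hat F_c-F_c\|^2\ge v/8$. The expected number of errors is therefore at most $n/(32v)$. For each of the $n/(2v)$ pairs, let $\eta$ be the probability that its decoded keys $(\hat X,\hat X')$ differ from $(X,X')$. The average of $\eta$ is at most $1/16$.

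*Step 4: information in one pair.* Given $A$, the decoded keys are independent, with laws $p$ and $q$. Call a value of either key *heavy* if its probability under the corresponding law exceeds $2^{-3M/4}$. Let $p_0,q_0$ be the restrictions of $p,q$ to the other values. The matrix $((-1)^{x\cdot x'})$ has operator norm $2^{M/2}$, so
$$\sum_{x,x'}p_0(x)q_0(x')(-1)^{x\cdot x'}\le2^{M/2}\|p_0\|_2\|q_0\|_2\le2^{-M/4}.$$
Consequently, the probability that neither decoded key is heavy is at most
$$2^{-M/4}+2\,\mathbb P(\hat X\cdot\hat X'=1)\le2^{-8}+2\eta .$$
The event that $X$ or $X'$ is heavy thus has probability at least $1-2^{-8}-3\eta$. If $A$ were independent of $(X,X')$, it would have probability at most $2\cdot2^{3M/4}\cdot2^{1-M}=2^{2-M/4}$. Data processing for this event gives
$$I(A;X,X')/\log2\ \ge\ (1-2^{-8}-3\eta)(M/4-2)-1 .$$
The average of the right side over pairs is at least $\tfrac45(M/4-2)-1\ge M/10$.

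*Step 5: summation.* The true pairs are independent, so
$$\frac{I(A;\hat F)}{\log2}\ge\frac{I(A;F)}{\log2}\ge\frac n{2v}\cdot\frac M{10}=\frac n{160u}\ge\frac{n\,\phi(v_0)}{160\cdot2^d}.$$
For an $L$-bit state, the left side is at most $L$. ∎

### B.5 PROOF OF PROPOSITION 5

Let $G_B=\mathbb E[F_B\mid Y_{T,B}]$. This is a bounded affine function of $F_B$ plus independent Gaussian noise, and $\mathbb E\|F-G\|^2\le n\epsilon_{\rm stop}^2$. Let $A_B$ consist of the principal components of $G_B$ with variance greater than $\lambda$. The total variance is at most $\mathbb E\|F\|^2\le n$, so $L\le n/\lambda$.

The law $Q_A$ is Gaussian with covariance norm at most $\lambda$. For such a law, the inequality of Talagrand (1996) states that any $\rho$ can be coupled with it at mean squared cost at most $2\lambda\,\mathrm{KL}(\rho\|Q_A)$. By (4) and (5),
$$\mathcal E\le\sqrt{2\lambda\tau(r)}+3\epsilon_{\rm stop}.$$
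Take $\lambda=\delta^2/(2\tau(r))$, or any $\lambda>n$ if $\tau(r)=0$. ∎

### B.6 PROOF OF THEOREM 6

*Step 1: parameters.* Put $\gamma=\alpha/d$, and fix an integer $a\ge2$ with $1/a\le1-\gamma$. Let $p$ be the smallest power of $2^d$ with $p\ge100\log_2r^d$, and set
$$m=p^a,\qquad N=m^3,\qquad v=N^a,\qquad u=v/N.$$
Let $h$ be the least nonnegative integer with $vm^h\ge r^d$, and write $vm^h=\ell_0^d$. For large $r$,
$$1\le h\le p/100,\qquad m^h\le r^d,\qquad r\le\ell_0\le mr.$$
Choose $C$ so that $(\log r)^C\ge10^6v^2\ge4m$ for large $r$. Then $\ell_*\ge4\ell_0$ and $L\le n/(10^6v^2)$.

*Step 2: the leaf code.* Draw two uniform binary matrices $M_0,M_1$ of size $(N/16)\times N$. The probability that some nonzero $(s,\omega)$ gives a vector $sM_1+\omega M_0$ of weight below $N/4$ is at most $(2/e)^{N/8}$. The probability that some $p$ columns of $M_0$ are linearly dependent is at most $(N+1)^p2^{-N/16}$. For large $r$, fix matrices for which neither event occurs.

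A word of Appendix A.3 has $p\log_2(2m)\le N/16$ bits. Identify it with a vector $s\in\mathbb F_2^{N/16}$, and encode it by the signs $(-1)^{sM_1+\omega M_0}$, with $\omega$ uniform. Encodings of distinct words differ in at least $N/4$ places. For each fixed word, any $p$ signs are independent and uniform.

*Step 3: the field.* Regard each cube of side $\ell_0$ as a tree whose nodes of height $j$ are its dyadic subcubes of volume $vm^j$. Within each cube of side $4\ell_0$, pair the roots by the shift $2\ell_0e_1$. Paired roots are at distance $\ell_0\ge r$. Give the two roots of each pair the same uniform table, and label their trees as in Appendix A.3. All other random choices are independent.

Encode each leaf word by Step 2, and copy each of the $N$ signs over a subcube of volume $u$. This gives signs $\xi\in\{\pm1\}^n$. With $\psi_z$ as in Appendix B.4, $\sigma=1/50$ and an independent standard Gaussian $g\in\mathbb R^n$, set
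$$G=\tfrac12\sum_z\xi_z\psi_z,\qquad F=\tfrac12\sum_z(\xi_z+\sigma g_z)\psi_z .$$
Assumption 1 holds, and $\epsilon_{\rm stop}^2\le1/T$ as before.

*Step 4: the profile.* For a dyadic cube $B$, data processing bounds $I(F_B;F_{\chi\setminus B})$ by $I(G_B;G_{\chi\setminus B})$. This is zero if $B$ has side at least $4\ell_0$. If $|B|<v$, it is at most $\max\{1,|B|/u\}\le|B|^{1-\gamma}$, since $u\ge v^\gamma$.

Otherwise $B$ is a union of at most $m$ nodes of some height $j\le h$. Given their tables, $G_B$ is independent of $G_{\chi\setminus B}$. The information is then at most
$$mp^{j+1}\log(2m)\le Np^j=(vm^j)^{1/a}\le|B|^{1-\gamma}.$$
Proposition 1 gives $\tau(\ell)\le\ell^{-\alpha}$.

*Step 5: a linear encoder sees few leaves.* The vector $S_LF$ is a function of $P(\xi+\sigma g)$, for some orthogonal projection $P$ on $\mathbb R^n$ of rank at most $L$. For a leaf $c$, put $\lambda_c=\sum_{z\in c}P_{zz}$, and call $c$ *exposed* if $v\lambda_c>\sigma^2/4$. Since $\sum_c\lambda_c\le L$, the fraction of exposed leaves is at most $4v^2L/(\sigma^2n)\le1/100$.

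Let $\xi_c$ denote the signs in $c$, extended by zero. If $c$ is not exposed, then $|P\xi_c|^2\le v\lambda_c\le\sigma^2/4$. By Step 2, the moments of $P\xi_c$ up to order $p$ do not depend on the word at $c$. Given all leaf words, the vectors $\xi_c$ are independent. Lemma 4, applied in the range of $P$, shows that changing one unexposed word changes the law of $A$ by at most $2^{-p}$ in total variation.

*Step 6: most root words are hidden.* Fix a pair of roots $B,B'$. Let $A^0$ be the state produced after replacing all their unexposed leaf words by zero. Given all tables, the laws of $A$ and $A^0$ are within $2m^h2^{-p}$ in total variation.

Let $E_B,E_{B'}$ be the sets of Lemma 3(i) for the exposed leaves. If $w\notin E_B\cup E_{B'}$, the root word $s_w$ is uniform and independent of $A^0$. For large $r$, any randomized function of $A$ therefore equals $s_w$ with probability at most
$$(2m)^{-p}+2m^h2^{-p}\le1/100 .$$
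Averaged over pairs, $E_B\cup E_{B'}$ has density at most $2(1/100+h/p)\le0.04$.

Take two copies of the whole construction that are conditionally independent given $A$. For each pair, let $\Delta$ be the fraction of root words that differ between the copies. The second copy is a randomized function of $A$, so the average of $\mathbb E\Delta$ over pairs is at least $0.96\cdot0.99>0.95$.

*Step 7: the decoder cannot match the roots.* Given $A$, couple $\hat F$ optimally with $F$. Then $\mathbb E\|\hat F-G\|^2\le n\zeta^2$, where $\zeta=\mathcal E+1/100$. Let $(G^1,\hat F^1)$ and $(G^2,\hat F^2)$ be conditionally independent copies given $A$, together with their labelings.

For each pair, let $\Gamma$ be the distance in $L^2(B\cup B')$ to the support of $(G_B,G_{B'})$. The model has range $r$, so $(\hat F^1_B,\hat F^2_{B'})$ has the same law as $(\hat F^1_B,\hat F^1_{B'})$. Hence $\sum_{\rm pairs}\mathbb E\,\Gamma(\hat F^1_B,\hat F^2_{B'})^2\le n\zeta^2$. Since $\Gamma$ is $1$-Lipschitz, Minkowski's inequality gives
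$$\sum_{\rm pairs}\mathbb E\,\Gamma(G^1_B,G^2_{B'})^2\le4n\zeta^2 .\tag{6}$$

Any point of the support comes from two trees with a common root table. The Hamming distances from this table to the root tables of the two copies sum to at least $\Delta$. By Lemma 3(ii), this point differs from $(G^1_B,G^2_{B'})$ in at least $(\Delta-2h/p)m^h$ leaf words. Each such leaf contributes at least $v/8$ to the squared distance. Therefore
$$\Gamma(G^1_B,G^2_{B'})^2\ge|B|(\Delta-0.02)/8 .$$
Summing over the $n/(2|B|)$ pairs and using (6), we obtain $4\zeta^2\ge0.93/16$. Thus $\zeta>0.12$ and $\mathcal E>1/10$. ∎
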